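\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Exact recovery thresholds of lower order for block orthogonal multi-matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of block $K$-sparse signals by $K$ iterations of block orthogonal multi-matching pursuit (BOMMP), with $N$ blocks selected per iteration. Chen and Ge guaranteed recovery under the condition $\delta_{NK+1}<1/\sqrt{K/N+1}$ on the block restricted isometry constant. Let $N\geq7$ and $L=N(K-1)+1+1/N$. We prove that $\delta_s<s/(2L-s)$ is sufficient, for every order $s$ from $N+1$ up to an explicit fraction of $L$ that tends to one as $N$ grows. This bound is exact for each such $K$, $N$ and $s$: at equality, the support may still be incomplete after all $K$ iterations. For all higher orders we determine the threshold asymptotically as $N\to\infty$ with $K\geq N$. In the noise case the same condition identifies the support, provided that the nonzero blocks are large enough.
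\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2010)} 65D15, 68W40, 94A12

\section{Introduction}

Compressed sensing asks for the reconstruction of a signal $x\in\R^n$ from
\begin{equation}
y=Ax+e,
\end{equation}
where $A\in\R^{m\times n}$ is known and $e$ is noise. In the block sparse model \cite{EM}, $x$ is cut into blocks $x[1],\ldots,x[l]$ of lengths $d_1,\ldots,d_l$, and $A$ is cut into the corresponding column blocks $A[i]$. The block support of $x$ is $T=\{i:x[i]\neq0\}$, and $x$ is block $K$-sparse if $|T|\leq K$. The block restricted isometry constant (block-RIC) $\delta_s$ is the least $\delta\geq0$ such that
\[
(1-\delta)\|u\|_2^2\leq\|Au\|_2^2\leq(1+\delta)\|u\|_2^2
\]
for all block $s$-sparse $u$. It is nondecreasing in $s$.

Our subject is the BOMMP algorithm of \cite{XQ}, recalled in Table 1. For blocks of length one it is known as gOMP or OMMP. Chen and Ge \cite{CG} proved that it recovers every block $K$-sparse signal from $y=Ax$ within $K$ iterations if $N\leq K$ and
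\begin{equation}\label{old}
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}}.
\end{equation}
The scalar case appears in \cite{CG2,WZLT}, and the case $N=1$ in \cite{Mo,WZLLT}. Chen and Ge also showed that, at equality in \eqref{old}, the first iteration may select no correct block. For $N\geq2$ this does not exclude recovery, since a later iteration may select several. Indeed, building on Zhang's analysis of OMP \cite{Zh}, Xu \cite{Xu} obtained the scalar condition $\delta_{25K}\leq1/10$ for $N=12$. Wang, Kwon, Li and Shim \cite{WKLS} obtained $\delta_{(N+1)K}\leq1/8$ for $N\geq8$. These constants come without matching counterexamples.

In this paper we lower the order in \eqref{old} and find the exact bound at each order of a wide range. Put
\[
L=N(K-1)+1+\frac1N,
\]
and let $\kappa_N$ be the largest $\kappa>0$ that satisfies at least one of
\begin{equation}\label{kap}
\text{(A)}\quad 4\kappa N+\tfrac94\kappa^3\leq N^2,
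\qquad
\text{(B)}\quad \tfrac12\kappa^{3/2}+160\kappa^{5/4}\leq N.
\end{equation}
Then $\kappa_N$ increases with $N$, and
\[
\kappa_7\geq1.48,\quad \kappa_8\geq\tfrac53,\quad \kappa_{38}\geq6,\quad
\kappa_N\leq\tfrac N4,\quad \kappa_N=(2N)^{2/3}\bigl(1-O(N^{-1/6})\bigr).
\]
For
\begin{equation}\label{range}
N\geq7,\qquad N+1\leq s\leq s_0:=\lfloor(1-1/\kappa_N)L\rfloor,
\end{equation}
we prove that
\begin{equation}\label{new}
\delta_s<\frac{s}{2L-s}
\end{equation}
guarantees recovery within $K$ iterations. We also prove that the guarantee is false at equality. For example, when $8\leq N\leq K$, the sharp condition of order $2K$ is
\[
\delta_{2K}<\frac{K}{(N-1)(K-1)+1/N}.
\]
The upper end of \eqref{range} is asymptotically optimal. For $K\geq N$ and all $s\geq s_0$, the threshold is $1-(2^{1/3}+o(1))N^{-2/3}$. Finally, we extend \eqref{new} to bounded noise. The exact thresholds for $2\leq N\leq6$ are not determined here.

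\begin{center}
TABLE 1. The BOMMP algorithm\\[4pt]
\begin{tabular}{lp{0.74\textwidth}}
\hline
\textbf{Input} & $y$, $A$, $K$, $N$, and the noise level $\varepsilon$ (zero without noise).\\
\textbf{Initialize} & $k=0$, $r^0=y$, $\Lambda^0=\varnothing$.\\
\textbf{While} & $\|r^k\|_2>\varepsilon$ and $k<K$:\\
& take a set $T^{k+1}$ of $N$ indices with the largest $\|A'[i]r^k\|_2$;\\
& put $\Lambda^{k+1}=\Lambda^k\cup T^{k+1}$;\\
& let $r^{k+1}$ be the least squares residual of $y$ on the blocks in $\Lambda^{k+1}$, and increase $k$ by one.\\
\textbf{Output} & a minimizer $\hat x$ of $\|y-Au\|_2$ with block support in $\Lambda^k$.\\
\hline
\end{tabular}
\end{center}
Ties in the selection are broken arbitrarily. If the final minimizer is not unique, one with the fewest nonzero blocks is returned. Remark \ref{ls} shows that this is inexpensive, and that it is never needed under \eqref{old}.

Section 2 fixes the notation and proves four lemmas. Section 3 treats the noiseless case, its optimality, and then the noise case.

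\section{Notations and lemmas}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. For a set $\Lambda$ of block indices, $A_\Lambda$ and $x_\Lambda$ consist of the blocks in $\Lambda$, and $P_\Lambda^\perp$ projects onto the orthogonal complement of the range of $A_\Lambda$. Thus $r^k=P^\perp_{\Lambda^k}y$, and the differences $r^k-r^{k+1}$ are mutually orthogonal.

In the proofs we let the algorithm run for all $K$ iterations, and check separately that the stopping rule is not met too early. Put
\[
g^k=A'r^k,\quad R_k=\|r^k\|^2,\quad \Delta_k=R_k-R_{k+1},\quad
\gamma_k=\min_{i\in T^{k+1}}\|g^k[i]\|.
\]
Then $g^k[i]=0$ for $i\in\Lambda^k$, and $\|g^k[i]\|\leq\gamma_k$ for $i\notin T^{k+1}$. Since $R_k=\langle y,r^k\rangle$,
\begin{equation}\label{dual}
R_k\leq\sum_{i\in T\setminus\Lambda^k}\|x[i]\|\,\|g^k[i]\|+\|e\|\,\|r^k\|.
\end{equation}
We also put
\[
n_k=|T\setminus\Lambda^k|,\quad C_k=T^{k+1}\cap(T\setminus\Lambda^k),\quad c_k=|C_k|,\quad j_k=k+n_k-K.
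\]
The number $j_k$ measures how far the algorithm is behind schedule. It satisfies $j_0\leq0$ and $j_{k+1}=j_k+1-c_k$. We call $k$ \emph{regular} if
\[
n_k\geq2\quad\text{and}\quad n_k\geq2j_k+2.
\]
The second inequality says that $K-1-k\geq n_k/2$. In particular, a regular $k$ is at most $K-2$.

The first lemma applies a block-RIC of order $s$ to vectors with more than $s$ nonzero blocks. It is in the spirit of the sparse decompositions of Cai and Zhang \cite{CZ}. The proof uses the pipage rounding idea of Ageev and Sviridenko \cite{AS}.

\begin{lem}\label{weight}
Let $s\geq2$ and $\delta_s\leq\delta$. Let $u$ have block support in $\Gamma$, and let $\theta_i\in(0,1]$ satisfy $\sum_{i\in\Gamma}\theta_i\leq s$. Then
\[
\|Au\|^2\geq\sum_{i\in\Gamma}\Bigl(1+\delta-\frac{2\delta}{\theta_i}\Bigr)\|u[i]\|^2.
\]
\end{lem}

\begin{proof}
The quadratic form $F(v)=(1+\delta)\|v\|^2-\|Av\|^2$ satisfies $0\leq F(v)\leq2\delta\|v\|^2$ for block $s$-sparse $v$. Let $w_i\in\R^n$ equal $u[i]/\theta_i$ on block $i$ and zero elsewhere. For $t\in[0,1]^\Gamma$ define
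\[
H(t)=F\Bigl(\sum_it_iw_i\Bigr)-2\delta\sum_it_i\|w_i\|^2.
\]
The assertion is $H(\theta)\leq0$.

Since $F(w_i-w_j)\geq0$, the function $H$ is convex along any line on which only $t_i,t_j$ vary and $t_i+t_j$ is fixed. So if two coordinates lie in $(0,1)$, we can move one of them to $0$ or $1$, keeping their sum, without decreasing $H$. Start at $\theta$ and repeat until at most one fractional coordinate $t_i$ remains. Since $F(w_i)\geq0$, it too can be moved to $0$ or $1$ without decreasing $H$. As $s$ is an integer, the resulting $t\in\{0,1\}^\Gamma$ has at most $s$ ones. Hence $H(\theta)\leq H(t)\leq0$.
\end{proof}

The next lemma is the source of the bound \eqref{new}. It shows that a few missing blocks stay well conditioned after projection, even when the selected blocks are nearly dependent.

\begin{lem}\label{cond}
Let $s\geq2$, $\delta_s\leq\delta$ with $0<\delta<1$, and $M=s(1+\delta)/(2\delta)$. Let $\Lambda$ and $U\neq\varnothing$ be disjoint, with $|\Lambda|<M$. Then every $u$ with block support in $U$ satisfies
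\[
\|P_\Lambda^\perp Au\|^2\geq(1+\delta)\Bigl(1-\max\Bigl\{\frac sM,\frac{|U|}{M-|\Lambda|}\Bigr\}\Bigr)\|u\|^2.
\]
In particular, $A_U$ has full column rank whenever $|U|<M$.
\end{lem}

\begin{proof}
Write $P_\Lambda^\perp Au=A(u-v)$ with $v$ supported on $\Lambda$. Apply Lemma \ref{weight} to $u-v$, with
\[
\theta_i=\frac sM\quad(i\in\Lambda),\qquad
\theta_i=\min\Bigl\{1,\frac{s(M-|\Lambda|)}{M|U|}\Bigr\}\quad(i\in U).
\]
Since $2\delta=(1+\delta)s/M$, the terms with $i\in\Lambda$ vanish, and the others give the bound. For the last statement take $\Lambda=\varnothing$ and note that $s<M$.
\end{proof}

We next estimate the progress made in one iteration. Estimates of this type are standard; compare \cite{Zh,Xu,WKLS}.

\begin{lem}\label{step}
Suppose that $\|Au\|^2\leq\kappa\|u\|^2$ for all block $N$-sparse $u$. Then $N\gamma_k^2\leq\kappa\Delta_k$. If moreover $R_k\leq\sum_{i\in T\setminus\Lambda^k}a_i\|g^k[i]\|$ with $a_i>0$, and $S_k=\sum_{i\in T\setminus\Lambda^k}a_i$, then
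\begin{equation}\label{drop}
R_k^2\leq\Bigl(\frac{S_k^2}{N}+\sum_{i\in C_k}a_i^2\Bigr)\kappa\Delta_k.
\end{equation}
\end{lem}

\begin{proof}
Because $A'_{T^{k+1}}r^{k+1}=0$, we have
\[
N\gamma_k^2+\sum_{i\in C_k}(\|g^k[i]\|-\gamma_k)^2
\leq\sum_{i\in T^{k+1}}\|g^k[i]\|^2
=\|A'_{T^{k+1}}(r^k-r^{k+1})\|^2\leq\kappa\Delta_k.
\]
Now apply the Cauchy--Schwarz inequality to $R_k\leq\gamma_kS_k+\sum_{i\in C_k}a_i(\|g^k[i]\|-\gamma_k)$.
\end{proof}

The last lemma concerns the final missing block.

\begin{lem}\label{last}
Suppose that $\|Au\|\leq\|u\|$ for all block $(N+1)$-sparse $u$, and that $T\setminus\Lambda^k=\{i\}$. If
$\|r^k\|>\|x[i]\|/\sqrt{N+1}+\|e\|$, then $i\in T^{k+1}$.
\end{lem}

\begin{proof}
Otherwise $(N+1)\|g^k[i]\|^2\leq\|A'_{T^{k+1}\cup\{i\}}r^k\|^2\leq\|r^k\|^2$. Then \eqref{dual} gives $\|r^k\|\leq\|x[i]\|/\sqrt{N+1}+\|e\|$, a contradiction.
\end{proof}

\section{Main results}

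\subsection{Noiseless case}

Under \eqref{new}, some iterations may select no correct block. We first show that the algorithm makes up for them in time. The statement allows arbitrary data $y$ and arbitrary weights, so that it also serves in the noise case.

\begin{thm}\label{catch}
Let $\kappa\geq1$ satisfy (A) or (B) in \eqref{kap}, and suppose that $\|Au\|^2\leq\kappa\|u\|^2$ for all block $N$-sparse $u$. Let $|T|\leq K$. Suppose that there are numbers $a_i>0$, $i\in T$, such that for every regular $k$
\begin{equation}\label{hyp}
Q_k:=\sum_{i\in T\setminus\Lambda^k}a_i^2\ \leq\ R_k\ \leq\sum_{i\in T\setminus\Lambda^k}a_i\|g^k[i]\|.
\end{equation}
Then there is $k_1\leq K-1$ such that $n_{k_1}\leq1$ and every $k<k_1$ is regular.
\end{thm}

\begin{proof}
We may assume $|T|\geq2$, so that $0$ is regular. The main point is the following claim:
\begin{equation}\label{claim}
\text{if $0,\ldots,k$ are regular and $j_k\geq1$, then } n_k\geq2j_k+4.
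\end{equation}

\emph{Step 1: the claim implies the theorem.}
Suppose that $k$ is regular and $c_k=0$. Then \eqref{drop} and $\Delta_k\leq R_k$ give
\[
Q_k\leq R_k\leq\kappa S_k^2/N\leq\kappa n_kQ_k/N,
\]
so $n_k\geq N/\kappa\geq4$.

Now let $0,\ldots,k$ be regular and $n_{k+1}\geq2$. If $j_{k+1}\leq0$, then $k+1$ is regular. Otherwise either $j_k\geq1$ or $j_k=c_k=0$. In both cases $n_k\geq2j_k+4$, so
\[
n_{k+1}-2j_{k+1}=n_k-2j_k-2+c_k\geq2,
\]
and $k+1$ is again regular. As regular indices do not exceed $K-2$, the theorem follows.

\emph{Step 2: a potential.}
From now on all iteration indices lie in an initial segment of regular indices. For $\alpha>0$ define
\[
\Psi_k=\frac{S_k^2}{R_k+\alpha Q_k}=\max_{\tau\in\R}\bigl\{2\tau S_k-\tau^2(R_k+\alpha Q_k)\bigr\},
\qquad G=\frac{N}{(1+\alpha)^2\kappa}.
\]
Given $k$, let $\tau=S_k/(R_k+\alpha Q_k)$ be the maximizer and put $u_i=\tau a_i$. From $Q_k\leq R_k$ and $S_k^2\leq n_kQ_k$ we get
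\begin{equation}\label{basic}
\tau S_k=\Psi_k,\qquad \tau^2R_k\geq\frac{\Psi_k}{1+\alpha},\qquad n_k\geq(1+\alpha)\Psi_k.
\end{equation}
Using the same $\tau$ at a later index $k'$ gives
\begin{equation}\label{move}
\Psi_{k'}-\Psi_k\geq\tau^2(R_k-R_{k'})-\sum_{i\in T\cap(\Lambda^{k'}\setminus\Lambda^k)}(2u_i-\alpha u_i^2).
\end{equation}
By \eqref{drop} and \eqref{basic},
\begin{equation}\label{gain}
\tau^2\Delta_k\geq\frac{G}{1+N\Psi_k^{-2}\sum_{i\in C_k}u_i^2}.
\end{equation}
If $c_k=0$, then $S_{k+1}=S_k$, and \eqref{drop} also yields
\[
Q_{k+1}\leq R_{k+1}\leq R_k-\frac{NR_k^2}{\kappa S_k^2}\leq\frac{\kappa S_k^2}{4N}.
\]
Together with \eqref{move} and \eqref{gain}, this shows that
\begin{equation}\label{miss}
\Psi_{k+1}\geq\max\{\Psi_k+G,\ 4(1+\alpha)G\}\qquad\text{if }c_k=0.
\end{equation}

\emph{Step 3: the claim under (A).}
Take $\alpha=1$, so that $G=N/(4\kappa)\geq1$. Suppose that $\Psi_k\geq7G$, and put $\xi_i=Nu_i^2/(49G^2)$. Since $2u-u^2\leq1$ and $2u^3-u^4\leq27/16$, condition (A) gives
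\[
(2u_i-u_i^2)(1+\xi_i)\leq1+\frac{27\kappa^2}{49N}\leq G.
\]
Also $1/(1+\sum\xi_i)\geq1-\sum\xi_i/(1+\xi_i)$. Hence, by \eqref{move} and \eqref{gain},
\[
\frac{\Psi_{k+1}-\Psi_k}{G}\geq\frac1{1+\sum_{i\in C_k}\xi_i}-\sum_{i\in C_k}\frac1{1+\xi_i}\geq1-c_k.
\]
Thus $V_k=\max\{\Psi_k/G-7,0\}$ satisfies $V_{k+1}\geq V_k+1-c_k$ when $\Psi_k\geq7G$. When $\Psi_k<7G$, the same inequality is trivial for $c_k\geq1$ and follows from \eqref{miss} for $c_k=0$. By induction, $j_k\leq V_k$. If $j_k\geq1$, then
\[
n_k\geq2\Psi_k\geq2G(7+j_k)\geq2j_k+4.
\]

\emph{Step 4: consecutive iterations under (B).}
Take $\alpha=3$, and put
\[
t=\kappa^{1/4},\qquad J=\lceil4t\rceil\leq5t\leq N,\qquad \Psi_*=\tfrac12t^2+150t.
\]
Condition (B) reads $N/\kappa\geq t^2/2+160t$. It follows that $G\geq2J$ and $16G\geq\Psi_*+2J$. We show that
\begin{equation}\label{window}
\text{if $\Psi_k\geq\Psi_*$ and $c_k=\cdots=c_{k+J-1}=1$, then }\Psi_{k+J}\geq\Psi_k.
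\end{equation}

Suppose that this fails, and write $\Psi=\Psi_k$. For $0\leq p<J$ let $C_{k+p}=\{i_p\}$ and $v_p=\tau\|g^{k+p}[i_p]\|$. Let $\bar u$, $\bar D$ and $\bar\gamma$ be the averages over these $p$ of $u_{i_p}$, $\tau^2\Delta_{k+p}$ and $\tau\gamma_{k+p}$. By \eqref{move} and convexity, $\bar D<2\bar u-3\bar u^2$. With Lemma \ref{step} we obtain
\begin{equation}\label{avg}
\bar D<\tfrac13,\qquad \bar u^2\bar D<\tfrac1{16},\qquad \bar\gamma\leq\sqrt{\kappa\bar D/N}.
\end{equation}

Choose unit vectors $w_p$ supported on block $i_p$ with $\tau\langle w_p,g^{k+p}\rangle=v_p$, and set
\[
w=\sum_{p=0}^{J-1}(-1)^pw_p,\qquad z=\tau\sum_{p=0}^{J-1}(-1)^p(r^{k+p}-r^{k+p+1}).
\]
Then $\|Aw\|^2\leq\kappa J$ and $\|z\|^2=J\bar D$. For $1\leq p<J$, the coefficient of $r^{k+p}$ in $z$ is $2\tau(-1)^p$. The product $\langle w_q,g^{k+p}\rangle$ vanishes for $q<p$, and has modulus at most $\gamma_{k+p}$ for $q>p$. Expanding $\langle Aw,z\rangle$ therefore gives
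\[
2\sum_{p=1}^{J-1}v_p\leq\langle Aw,z\rangle+2J^2\bar\gamma\leq J\sqrt{\kappa\bar D}\Bigl(1+\frac{2J}{\sqrt N}\Bigr).
\]
By the Cauchy--Schwarz inequality and \eqref{avg},
\begin{equation}\label{up}
\Bigl(\sum_{p=1}^{J-1}\sqrt{u_{i_p}v_p}\Bigr)^2\leq\frac{J^2\sqrt\kappa}{8}\Bigl(1+\frac{2J}{\sqrt N}\Bigr).
\end{equation}

On the other hand, \eqref{hyp}, \eqref{basic} and \eqref{avg} imply
\[
\frac\Psi4-\frac J3\leq\tau^2R_{k+p}\leq u_{i_p}v_p+\tau\gamma_{k+p}\Psi.
\]
Since $\sqrt{\max\{b,0\}}\geq b$ for $b\leq1$, it follows that
\[
\sqrt{u_{i_p}v_p}\geq\frac{\sqrt\Psi}2\Bigl(1-4\tau\gamma_{k+p}-\frac{4J}{3\Psi}\Bigr).
\]
So the sum in \eqref{up} is at least $\frac12J\sqrt\Psi(1-\xi)$, where
$\xi=\frac1J+4\sqrt{\frac{\kappa}{3N}}+\frac{4J}{3\Psi}$. Its square is at least $\frac14J^2\Psi(1-2\xi)$. Put $\zeta=\frac2J+8\sqrt{\frac\kappa{3N}}$. Comparison with \eqref{up} gives
\[
\Psi(1-\zeta)\leq\frac{t^2}2+J\Bigl(\sqrt{\frac\kappa N}+\frac83\Bigr)<\frac{t^2}2+15t.
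\]
But $N/\kappa\geq\max\{160,t^2/2\}$ implies $\zeta\leq\min\{7/8,\,15/(2t)\}$. Hence
\[
\Psi(1-\zeta)\geq\Psi_*(1-\zeta)\geq\frac{t^2}2-\frac{15t}4+\frac{150t}8=\frac{t^2}2+15t.
\]
This contradiction proves \eqref{window}.

\emph{Step 5: the claim under (B).}
Now put $V_k=\max\{\Psi_k-\Psi_*,0\}/J$. By \eqref{move}, we always have $V_{k+1}\geq V_k-c_k/(3J)$. By \eqref{miss}, $V_{k+1}\geq V_k+2$ if $c_k=0$. Let $\lambda_k\in\{0,\ldots,J-1\}$ be the length, modulo $J$, of the final run of ones in $c_0,\ldots,c_{k-1}$. We prove by induction that
\[
j_k\leq V_k+\frac{\lambda_k}{3J}.
\]
This holds for $k=0$. There are four cases for the passage to $k+1$.
\begin{itemize}
\item If $c_k=0$, then $j_{k+1}\leq V_k+4/3\leq V_{k+1}$.
\item If $c_k\geq2$, then $j_{k+1}\leq V_k+4/3-c_k\leq V_k-c_k/3\leq V_{k+1}$.
\item If $c_k=1$ and $\lambda_{k+1}=\lambda_k+1$, then $j_{k+1}=j_k$ and $V_{k+1}\geq V_k-1/(3J)$.
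\item If $c_k=1$ and $\lambda_{k+1}=0$, then $\lambda_{k+1-J}=0$. By \eqref{window}, $j_{k+1}=j_{k+1-J}\leq V_{k+1-J}\leq V_{k+1}$.
\end{itemize}
Consequently, $j_k\geq1$ implies $n_k\geq4\Psi_k\geq4\Psi_*+4J(j_k-\frac13)\geq2j_k+4$. This proves \eqref{claim}.
\end{proof}

Combining Theorem \ref{catch} with Lemmas \ref{cond} and \ref{last} gives the recovery condition.

\begin{thm}\label{main}
Let $N\geq7$ and $N+1\leq s\leq(1-1/\kappa_N)L$, where $L=N(K-1)+1+1/N$. If
\[
\delta_s<\frac{s}{2L-s},
\]
then BOMMP recovers every block $K$-sparse signal $x$ from $y=Ax$ within $K$ iterations.
\end{thm}

\begin{proof}
The range of $s$ forces $K\geq2$. Choose $\delta>0$ with $\delta_s\leq\delta<s/(2L-s)$, and put $\kappa=\kappa_N$ and
\begin{equation}\label{par}
M=\frac{s(1+\delta)}{2\delta},\qquad
\mu=1-\max\Bigl\{\frac{2\delta}{1+\delta},\frac2N\Bigr\},\qquad
\nu=1-\frac1{M-N(K-1)}.
\end{equation}
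The upper bound on $\delta$ is equivalent to $M>L$. Since $2\delta/(1+\delta)=s/M<1-1/\kappa$ and $\kappa>7/5$, we have
\begin{equation}\label{gap}
\mu>\frac1\kappa>\frac1{N+1},\qquad \nu>\frac1{N+1}.
\end{equation}

Divide $A$ and $y$ by $\sqrt{1+\delta}$. This does not change the selections, and now $\|Au\|\leq\|u\|$ for block $s$-sparse $u$. If $k$ is regular, then $M-|\Lambda^k|>N(K-1-k)\geq Nn_k/2$. Lemma \ref{cond} with $U=T\setminus\Lambda^k$ therefore gives
\begin{equation}\label{low}
\|P^\perp_{\Lambda^k}Ax\|^2\geq
\begin{cases}
\mu\,\|x_{T\setminus\Lambda^k}\|^2,& k\text{ regular},\\
\min\{\mu,\nu\}\,\|x_{T\setminus\Lambda^k}\|^2,& n_k=1,\ k\leq K-1.
\end{cases}
\end{equation}
By \eqref{dual}, \eqref{gap} and \eqref{low}, Theorem \ref{catch} applies to $\sqrt\kappa A$ and $\sqrt\kappa\,y$ with $a_i=\|x[i]\|$. Hence $n_{k_1}\leq1$ for some $k_1\leq K-1$, and all earlier indices are regular. If $n_{k_1}=1$, then \eqref{gap}, \eqref{low} and Lemma \ref{last} show that the next iteration selects the missing block.

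By \eqref{low}, the residual does not vanish while a block of $T$ is missing. So the algorithm ends with $T\subseteq\Lambda^k$, $k\leq K$, and $x$ is a minimizer in the output step. Since $2K\leq N(K-1)+1<M$, Lemma \ref{cond} shows that $x$ is the only block $K$-sparse solution of $Au=y$. Thus $\hat x=x$.
\end{proof}

\begin{rem}\label{ls}
The final minimizer is unique if the algorithm stops before iteration $K$. It is also unique if any $NK$ blocks have independent columns, which holds under \eqref{old} and under $\delta_s<s/(2NK-s)$. Otherwise, the proof shows that exactly one block was missing after $K-1$ iterations. It then suffices to solve the $N$ full rank least squares problems on $\Lambda^{K-1}\cup\{i\}$, $i\in T^K$, and keep the block $K$-sparse solution with zero residual.
\end{rem}

\begin{rem}
Take $s=s_0<NK$. The bound \eqref{new} exceeds $0.71$ if $38\leq N\leq K$, and it exceeds $0.19$ if $N\geq7$ and $K\geq30N$. In both ranges, Theorem \ref{main} has a lower order and a larger constant than \eqref{old}. For $8\leq N\leq K$ the bound exceeds $0.23$, so it improves the conditions quoted from \cite{Xu,WKLS} in both respects as well. For instance, $\delta_{3K}\leq3/13$ suffices when $N=8$ and $K\geq14$.
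\end{rem}

Next, we show that \eqref{new} cannot be relaxed. Both examples below are written for blocks of length one. For arbitrary $d_1,\ldots,d_l$, complete the $i$th column to a block by $d_i-1$ unit vectors in new, mutually orthogonal directions, and pad $x$ with zeros. This changes neither the block-RICs nor the selections.

\begin{thm}\label{sharp}
Let $N,K\geq2$ and $2\leq s\leq N(K-1)+1$. There are a matrix $A$ with $\delta_s=s/(2L-s)$ and a block $K$-sparse signal such that BOMMP may end with $T\not\subseteq\Lambda^K$. There are also examples with $\delta_s$ arbitrarily close to this value in which it fails however ties are broken.
\end{thm}

\begin{proof}
Let $0<b\leq1/N$. Let $v\in\R^{NK+1}$ have its first $N(K-1)+1$ entries equal to $1$ and its last $N$ entries equal to $b$. Put
\[
M=\|v\|^2=N(K-1)+1+Nb^2,\qquad \delta=\frac s{2M-s},\qquad
A=\sqrt{1+\delta}\Bigl(I-\frac{vv'}M\Bigr).
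\]
For $|\Gamma|=s$, the eigenvalues of $A_\Gamma'A_\Gamma$ are $1+\delta$ and $(1+\delta)(1-\|v_\Gamma\|^2/M)$. The least value of the latter is $(1+\delta)(1-s/M)=1-\delta$. Hence $\delta_s=\delta$. This depends continuously on $b$ and equals $s/(2L-s)$ at $b=1/N$.

We drop the factor $\sqrt{1+\delta}$, which does not affect the selections. Let $x_i=M^{-i}$ for $i\leq K$ and $x_i=0$ otherwise. Suppose that $\Lambda^k$ consists of $1,\ldots,k$ and of $(N-1)k$ wrong indices with $v_i=1$. As $\|Au\|$ is the distance from $u$ to the line $\R v$, the residual is $x-\sigma v$ restricted to the complement of $\Lambda^k$, with $\sigma$ minimizing its norm. Also $A'r^k=r^k$. Thus
\[
g^k_i=x_i-\sigma_kv_i\quad(i\notin\Lambda^k),\qquad
\sigma_k=\frac{x_{k+1}+\cdots+x_K}{M-Nk}.
\]

For $k\leq K-2$ we have $M-Nk>3$, and so $x_{k+2}<\sigma_k<x_{k+1}/2$. Hence $|g^k_{k+1}|>\sigma_k$. The unselected wrong indices with $v_i=1$ have $|g_i^k|=\sigma_k$, and there are at least $N-1$ of them. All other indices have $|g_i^k|<\sigma_k$. Therefore $\Lambda^{k+1}$ has the assumed form.

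After $K-1$ iterations, only the index $K$ and the last $N$ indices remain. Their correlations have moduli
\[
\frac{Nb^2}{1+Nb^2}\,x_K\qquad\text{and}\qquad\frac{b}{1+Nb^2}\,x_K,
\]
respectively. So the last iteration may omit the index $K$ if $b=1/N$, and must omit it if $b<1/N$.
\end{proof}

\begin{rem}
By Theorem \ref{sharp}, no condition $\delta_{CK}\leq c$ with absolute constants $C,c>0$ guarantees recovery in $K$ iterations for all $N\leq K$. For $N=K=40$, failure occurs with $\delta_{7K}<1/10$. Hence the noiseless condition $\delta_{7K}\leq1/8$, stated in the arXiv version of \cite{WKLS}, needs an upper restriction on $N$. This example does not affect the condition of order $(N+1)K$ in that paper.
\end{rem}

Let $\delta_s^*(K,N)$ be the supremum of all $\delta$ such that $\delta_s\leq\delta$ guarantees recovery within $K$ iterations. Theorems \ref{main} and \ref{sharp} say that $\delta^*_s(K,N)=s/(2L-s)$ in the range \eqref{range}. We now show that the threshold levels off beyond this range.

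\begin{thm}\label{high}
As $N\to\infty$, uniformly in $K\geq N$ and $s\geq s_0$,
\[
1-\delta_s^*(K,N)=2^{1/3}N^{-2/3}\bigl(1+O(N^{-1/12})\bigr).
\]
\end{thm}

In preparation for the proof, we examine a triangular Toeplitz operator. Let $N$ be large and put
\begin{gather*}
B=(2N)^{1/12}+1,\qquad \rho=1-B^{-4},\qquad \omega=\frac1{1-\rho^2}\in[B^4/2,B^4],\\
c=\frac\rho{1+\rho},\qquad D=c(B+1)^2-1\in[2B,B^2-1].
\end{gather*}
For $|z|\leq1$ write $w=B^4(1-z)$, so that $\operatorname{Re}w\geq0$. Define
\[
\varphi=\omega(1-\rho z)=1-c+cw,\qquad f=\frac{c(w+B)^2}{w+D},\qquad
U(z)=\begin{pmatrix}\varphi&B^2\\ B(\varphi-f)&B^3\end{pmatrix}.
\]
At $z=\rho$ we have $w=1$ and $\varphi=f=1$. On the closed disc, $|\varphi|\leq\min\{B^4,|w+B|\}$. Moreover, since $|w+D|\leq(D/B)|w+B|$,
\begin{gather*}
\frac1{|f|}\leq\Bigl(1+\frac1B\Bigr)^2\frac B{|w+B|},\\
|\varphi-f|=\Bigl|1-c+c(D-2B)-\frac{c(D-B)^2}{w+D}\Bigr|\leq1+D\leq B^2.
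\end{gather*}
In particular $|\varphi/f|=O(B)$. As $\det U=B^3f$, the upper left entry of $U^{-1}$ is $1/f$ and its other entries are $O(1/B)$. Thus $U$ and $U^{-1}$ are real rational functions without poles in the closed disc, where
\begin{equation}\label{sym}
\|U(z)\|\leq B^4+3B^3,\qquad \|U(z)^{-1}\|\leq1+O(1/B).
\end{equation}

Let $e_0,e_1,\ldots$ be the standard basis of real $\ell_2$, and let $Z$ be the backward shift: $Ze_0=0$ and $Ze_j=e_{j-1}$. Define $\mathcal U=U(Z)$ on $\ell_2\oplus\ell_2$ by power series. By Parseval's identity, $\mathcal U$ and its inverse $U^{-1}(Z)$ obey the bounds \eqref{sym}. Both preserve
\[
H_j=\operatorname{span}\{(e_i,0),(0,e_i):i<j\},
\]
so $\mathcal UH_j=H_j$. Put $\xi^j=\sum_{i\geq j}\rho^ie_i$. From $Z\xi^0=\rho\xi^0$ we get $\mathcal U(\xi^0,0)=(\xi^0,0)$. For $i\geq j$, the first row of $U$ gives
\begin{equation}\label{cor}
\langle\mathcal U(e_i,0),(\xi^j,0)\rangle=\omega\rho^j\mathbf 1_{\{i=j\}},\qquad
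\langle\mathcal U(0,e_i),(\xi^j,0)\rangle=B^2\rho^i.
\end{equation}

\begin{proof}[Proof of Theorem \ref{high}]
Since $\delta_{s_0}\leq\delta_s$ and $L>N(N-1)$, Theorem \ref{main} gives
\[
1-\delta_s^*\leq\frac{2(L-s_0)}{2L-s_0}=2(2N)^{-2/3}\bigl(1+O(N^{-1/6})\bigr).
\]
For the reverse bound we construct a run that finds no correct index in the first iteration and exactly one in each later iteration.

Let $h=\lceil B^4\ln B\rceil$, which is at most $K-1$ for large $N$. Put $\theta=2\omega/\sum_{j<h}\rho^j$. Since $\rho^h\leq1/B$, we have $1\leq\theta\leq1+2/B$. Define
\[
q=\omega^{-1/2}\Bigl(\theta\sum_{j<h}e_j-\omega e_0\Bigr),\qquad
\Phi(u,v,b)=\bigl(\mathcal U(u,v),\ \langle q,u\rangle+B^4b\bigr)
\]
on $\ell_2\oplus\ell_2\oplus\R$. Then $\langle q,\xi^0\rangle=\sqrt\omega$ and $\|q\|=O(B^2)$. So $\Phi$ is the product of $\mathcal U\oplus B^4$ and an operator within $O(B^{-2})$ of the identity. It multiplies norms by factors between $1-O(1/B)$ and $B^4(1+O(1/B))$.

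The $K$ correct columns are $\Phi(e_j,0,0)$ for $0\leq j\leq K-2$, together with $\Phi(\xi^{K-1}/\|\xi^{K-1}\|,0,0)$. Give them the coefficients $\rho^j$ and $\|\xi^{K-1}\|$. Then $y=(\xi^0,0,\sqrt\omega)$.

The wrong columns come in groups. To \emph{split} a vector $a$ into $p$ columns, adjoin a new orthogonal copy of $\R^p$, with standard basis $\epsilon_1,\ldots,\epsilon_p$ and all-ones vector $\mathbf 1$, and take
\[
p^{-1/2}a\oplus(\epsilon_i-\mathbf 1/p),\qquad 1\leq i\leq p.
\]
These columns arise from $a$ and an orthonormal basis of $\mathbf 1^\perp$ by an orthogonal change of coefficients. Split $\Phi(0,0,1)$ into a group $W_*$ of $N$ columns. Split $\Phi(0,e_j,0)$ into a group $W_j$ of $N-1$ columns, for $0\leq j\leq K-2$.

Writing all columns in an orthonormal basis of their span gives a finite matrix. We applied $\Phi$ to orthonormal vectors, and splitting only adds singular values equal to one. Hence the Gram matrix has condition number $\chi\leq B^8(1+O(1/B))$.

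In the first iteration, \eqref{cor} shows that every correct column has correlation $\theta$ or $0$. The columns of $W_j$ have correlation $B^2\rho^j/\sqrt{N-1}<1$. Those of $W_*$ have correlation
\[
B^4\sqrt{\omega/N}\geq\frac{B^6}{\sqrt{2N}}=\Bigl(\frac B{B-1}\Bigr)^6>\theta.
\]
So $W_*$ is selected.

Suppose that, for some $j\leq K-2$, the selected columns are $W_*,W_0,\ldots,W_{j-1}$ and the first $j$ correct ones. They span $H_j\oplus\R$ together with adjoined directions orthogonal to $y$. The residual is therefore $(\xi^j,0,0)$. By \eqref{cor}, the next correct column has correlation $\omega\rho^j$, and all other correct columns have correlation zero. For $i\geq j$, the columns of $W_i$ have correlation $B^2\rho^i/\sqrt{N-1}$. Hence the next iteration selects one correct column and $W_j$.

After $K$ iterations one correct column is still missing. After rescaling, the matrix has $\delta_s\leq(\chi-1)/(\chi+1)$ for every $s$. Therefore
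\[
1-\delta_s^*\geq\frac2{\chi+1}\geq2(2N)^{-2/3}\bigl(1-O(N^{-1/12})\bigr).\qedhere
\]
\end{proof}

\subsection{Noise case}

We now let $y=Ax+e$ with $\|e\|\leq\varepsilon$. The condition on the matrix stays the same, and a lower bound on the nonzero blocks is added.

\begin{thm}\label{noise}
Assume \eqref{range}, and let $\delta_s\leq\delta$ with $0<\delta<s/(2L-s)$. Define $\mu$ and $\nu$ by \eqref{par}. Suppose that $x$ is block $K$-sparse and that every $i\in T$ satisfies
\begin{equation}\label{min}
\|x[i]\|>\frac{2\varepsilon}{\sqrt{1+\delta}}
\max\biggl\{\frac1{\sqrt\mu-\kappa_N^{-1/2}},\ \frac1{\sqrt\nu-(N+1)^{-1/2}}\biggr\}.
\end{equation}
Then BOMMP with the stopping rule $\|r^k\|\leq\varepsilon$ stops at the first $k$ with $T\subseteq\Lambda^k$, and this $k$ is at most $K$.
\end{thm}

\begin{proof}
The denominators in \eqref{min} are positive by \eqref{gap}. Divide $A$, $y$, $e$ and $\varepsilon$ by $\sqrt{1+\delta}$, so that \eqref{low} holds. Put $\kappa=\kappa_N$ and
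\[
\eta=\tfrac12\bigl(1-(\kappa\mu)^{-1/2}\bigr)\in(0,\tfrac12),\qquad
a_i=\frac{1-\eta}{1-2\eta}\|x[i]\|.
\]

Let $k$ be regular and $X=\|x_{T\setminus\Lambda^k}\|$. By \eqref{min}, $\varepsilon<\eta\sqrt\mu X$. Hence \eqref{low} gives
\[
\|r^k\|\geq\sqrt\mu X-\varepsilon>(1-\eta)\sqrt\mu X,\qquad
\varepsilon<\frac\eta{1-\eta}\|r^k\|<\|r^k\|.
\]
Using \eqref{dual} and $(1-2\eta)^2\mu=1/\kappa$, we obtain
\[
\frac1\kappa\sum_{i\in T\setminus\Lambda^k}a_i^2\leq R_k\leq\sum_{i\in T\setminus\Lambda^k}a_i\|g^k[i]\|.
\]
So Theorem \ref{catch} applies to $\sqrt\kappa A$ and $\sqrt\kappa\,y$. It gives $k_1\leq K-1$ with $n_{k_1}\leq1$, and $\|r^k\|>\varepsilon$ for all $k<k_1$.

If $T\setminus\Lambda^{k_1}=\{i\}$, then \eqref{gap}, \eqref{low} and \eqref{min} yield
\[
\|r^{k_1}\|\geq\sqrt{\min\{\mu,\nu\}}\,\|x[i]\|-\varepsilon>\frac{\|x[i]\|}{\sqrt{N+1}}+\varepsilon.
\]
The algorithm therefore continues, and it selects $i$ by Lemma \ref{last}. Finally, once $T\subseteq\Lambda^k$, we have $\|r^k\|=\|P^\perp_{\Lambda^k}e\|\leq\varepsilon$, and the algorithm stops.
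\end{proof}

\begin{rem}
If $\delta\leq s/(2NK-s)$, then $\nu\geq1-1/N$. The right side of \eqref{min} is then at most $\varepsilon$ times a constant that depends only on $N$ and $\delta$. The corresponding requirement in \cite[Theorem 3.5]{CG} is at least $\sqrt{2K}\,\varepsilon$.
\end{rem}

\end{document}
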